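# Limits of Low-Rank Prediction of Instantaneous Volatility: A Threshold at Effective Dimension Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi and Kim (2025) predict the rest of a day's instantaneous volatility from a rank-$r$ matrix of $D$ days and $n$ intraday cells, using $m$ noisy prices per day. Their rate is $m^{-1/4}+n^{-1/2}+D^{-1/2}$ up to logarithms. We determine how much of this error is avoidable, by measuring it from the conditional expectation given the observed prices. Our model has Gaussian microstructure noise, exogenous volatility that is constant on cells, strong bounded factors, and independent bounded idiosyncratic terms, which must have smooth densities unless $n\asymp\sqrt m$. We assume $m^{1/4}\le n\le m^{1/2}$ and that $\log D$ is at most a small multiple of $n$. For i.i.d. days, a constant noise variance and no jumps, the minimax rate is $D^{-1/2}+n^{-1/2}\min\{1,(n^{r/2}/D)^{1/2}\}$ up to logarithms. Both intraday terms can thus be removed for all such $D$ exactly when $r\le2$. A day-specific noise variance costs as much as two more factors, and jumps of unknown law add a floor of $m^{-1/2}$. For deterministic factor sequences, we also find the minimax rolling regret, up to logarithms, against all rules that use $p$ previous days. The general threshold is $(p+1)(r+2q)\le2$, where $q$ indicates a day-specific noise variance. The optimal procedure is not computationally efficient.

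## 1 Introduction

Microstructure noise limits what one day of prices reveals about volatility. With $m$ noisy prices, even a constant volatility can be estimated only at the rate $m^{-1/4}$, and a volatility path is estimated more slowly (Gloter and Jacod, 2001; Reiß, 2011). Intraday forecasting methods therefore pool information over days (Engle and Sokalska, 2012; Choi and Kim, 2024). Recently, Choi and Kim (2025) treated the unobserved part of the current day as a missing block of a low-rank $D\times n$ matrix. Suppose that the idiosyncratic dependence is bounded and a fixed fraction of the day has been observed. Their Structural Intraday-volatility Prediction (SIP) procedure then has the rate
$$
\rho_m+m^{-1/4}+n^{-1/2}+D^{-1/2} \tag{1.1}
$$
up to logarithms, where the bias $\rho_m$ is typically $m^{-1/2}$.

The target in (1.1) is a conditional expectation given the current information, and it is identified with the low-rank component. This identification is valid when the information includes the day's latent factor. A forecaster, however, sees only prices. The best available forecast is the conditional expectation given those prices, and the mean squared distance from it is exactly the avoidable part of the mean squared prediction error (MSPE). This raises the question of which terms of (1.1) are costs of learning the model, and which would be paid even if the model were known.

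This paper answers the question up to logarithms, in the model summarized in the abstract and specified in Assumptions 3.1 and 3.2. Let $\kappa\in\{0,1\}$ indicate whether jumps are allowed. Let $q\in\{0,1\}$ indicate whether the noise variance may change from day to day. Let $p$ be the number of previous days that the benchmark forecast may use. The minimax squared rate is
$$
\psi^2=\frac1D+\frac{\kappa}{m}+\frac1n\min\Big\{1,\frac ND\Big\},\qquad N=\big(n^{r/2}m^{q/2}\big)^{p+1}. \tag{1.2}
$$
We prove this for i.i.d. days in the maximum norm, with $p=0$. We also prove it for deterministic factor sequences under the rolling MSPE, with any fixed $p$. The loadings, the idiosyncratic laws, the jump law and the distribution or sequence of the factors are all unknown.

Formula (1.2) has a threshold in the effective dimension $d=(p+1)(r+2q)$. If $d\le2$, the terms $m^{-1/4}$ and $n^{-1/2}$ disappear. If $d\ge3$, no method improves (1.1) by more than logarithms until the history exceeds $N\ge n^{3/2}$ days. For the latent target, (1.1) is optimal up to logarithms at every rank.

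Several lines of work are close to ours. Yan and Wainwright (2024) give optimal bounds for the latent entries of a missing block under Gaussian matrix noise. Our observable target belongs instead to empirical Bayes theory (Robbins, 1956), and our rolling benchmark to the extended compound decision problem (Gilliland and Hannan, 1969). For a known Gaussian location likelihood, nearly parametric regret is well understood (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021; Soloff et al., 2021; Chen and Wu, 2026).

The closest rates come from score estimation. Given $D$ draws from a $d$-dimensional law, the score of its convolution with $N(0,tI)$ can be estimated with squared error about $D^{-1}t^{-1-d/2}$ (Wibisono et al., 2024; Zhang et al., 2024; see Dou et al., 2024, for lower bounds). Through Tweedie's formula, the exponent $d-2$ is already implicit there. Those results use a known Gaussian kernel and clean draws. Here the factors are never observed, and the likelihood is an unknown mixture in a growing dimension. A normal approximation can leave a regret term that more units do not remove (Chen et al., 2026), so we work with the exact likelihood of the prices. For unknown likelihoods, Ignatiadis et al. (2023) regress a held-out replicate on the others, and prove consistency and regret bounds against linear functions of order statistics. We use the afternoon in a similar way, and obtain minimax rates against all measurable rules.

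Section 2 sets out the model and the procedure. Section 3 states the upper and lower bounds, and Section 4 gives examples. Section 5 concludes. Appendix A contains the proofs.

## 2 Model Setup and Estimation Procedure

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the $L^1$ norm of a function. The largest absolute entry of a vector or matrix is $\|\cdot\|_{\max}$, and $V^\dagger=(V^\top V)^{-1}V^\top$. On $\mathbb R^{n_2}$ we use $\langle x,y\rangle=x^\top y/n_2$ and $|x|^2=\langle x,x\rangle$. Coordinate vectors are denoted by $\iota_s$, and $\ell=\log(mD)$. The letter $C$ denotes positive constants that depend only on $r$, $p$ and the constant $K$ in Assumption 3.1.

### 2.1 A Model Setup

On day $i$, for $t$ in the $j$th cell $((j-1)/n,j/n]$, the log price follows
$$
dX_{i,t}=\mu_j\,dt+\sqrt{c_{i,j}}\,dB_{i,t}+dJ_{i,t},\qquad c_{i,j}=u_i^\top v_j+e_{i,j}.
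$$
Here $u_i,v_j\in\mathbb R^r$, $B_i$ is a standard Brownian motion, and $J_i$ is a compound Poisson process with Lévy measure $\nu$. The recorded prices are
$$
Y_{i,s}=X_{i,s/m}+\sqrt{\eta_i}\,\xi_{i,s},\qquad s=0,\dots,m,
$$
with standard normal $\xi_{i,s}$. We call $\theta_i=(u_i,\eta_i)$ the state of day $i$. All $B_i$, $J_i$, $e_{i,j}$ and $\xi_{i,s}$ are independent of one another and of the sequence of states. The data are the returns $Z_{i,s}=Y_{i,s}-Y_{i,s-1}$.

We call the first $n_1$ cells the morning and the other $n_2=n-n_1$ cells the afternoon. The matrix $V=(v_1,\dots,v_n)^\top$ splits accordingly into $V_1$ and $V_2$. Put $\mathbf c_i=(c_{i,j})_{j>n_1}$ and $\mathbf a_i=V_2u_i$. Let $\mathcal O_i$ be generated by the returns of all days before $i$ and of the morning of day $i$. A forecast $\tilde{\mathbf c}_i$ is any $\mathcal O_i$-measurable vector. The latent target is $\mathbf a_D$, and the observable target is $E[\mathbf c_D\mid\mathcal O_D]=E[\mathbf a_D\mid\mathcal O_D]$.

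Choi and Kim (2025) treat the factors as constants and compare methods by their rolling MSPE. To cover that setting, let the window $W_i$ consist of the returns of days $i-p,\dots,i-1$ and of the morning of day $i$. For a deterministic sequence of states, define
$$
\mathrm{Reg}_p=\frac1D\sum_{i=p+1}^DE|\tilde{\mathbf c}_i-\mathbf c_i|^2-\inf_f\frac1D\sum_{i=p+1}^DE|f(W_i)-\mathbf c_i|^2 .
$$
The infimum is over all measurable $f$, so the benchmark may be tailored to the true parameters and the whole state sequence. The afternoon $e_{i,j}$ will be centered and are independent of $\mathcal O_i$. We may therefore replace $\mathbf c_i$ by $\mathbf a_i$ in both sums.

### 2.2 Locally Aggregated Prediction

The procedure starts from a forecast of the SIP form and learns a small nonlinear correction. It uses a finite, nonrandom dictionary $\mathcal G$ of functions of the window, constructed in Lemma A.3. Given $T$ training days, it forecasts days $T+1,\dots,2T$ as follows.

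1. Let $b=\lfloor\sqrt m\rfloor$ and $s_j=(j-1)m/n$. For $\omega=1,2$, put
$$
\zeta_{i,j,\omega}=\sqrt{\frac{2m}b}\sum_{s=1}^{b-1}\sin\Big(\frac{2\pi\omega s}b\Big)Z_{i,s_j+1+s},\qquad \lambda_\omega=4m\sin^2\Big(\frac{\pi\omega}b\Big).
$$
Define $\check c_{i,j}=(\lambda_2\zeta_{i,j,1}^2-\lambda_1\zeta_{i,j,2}^2)/(\lambda_2-\lambda_1)$, and clip it to $[-\ell^2,\ell^2]$ to obtain $\hat c_{i,j}$. Write $\hat c_i^{(1)}$ and $\hat c_i^{(2)}$ for the morning and afternoon vectors.

2. Choose $(\hat V,\hat S)$ to minimize
$$
\max_{j\ne j'}\Big|\frac1T\sum_{i\le T}\hat c_{i,j}\hat c_{i,j'}-v_j^\top Sv_{j'}\Big|
$$
over all $V$ satisfying Assumption 3.1(ii) and all symmetric $S$ with $K^{-1}I\preceq S\preceq K^2I$. Let $\hat P=\hat V_2\hat V_2^\dagger$.

3. Compute the pilot forecast $\hat{\mathbf a}_i=\hat V_2\hat V_1^\dagger\hat c_i^{(1)}$. Let $\Pi_i$ be the nearest-point projection onto the ball
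$$
\mathcal B_i=\{x\in\operatorname{span}\hat V_2:\ |x-\hat{\mathbf a}_i|\le R\},\qquad R=\ell^6(T^{-1/2}+n^{-1/2}).
$$

4. Start from uniform weights $w_{T+1}$ on $\mathcal G$. With $g_i=\Pi_ig(W_i)$, issue $\tilde{\mathbf c}_i=\sum_gw_i(g)g_i$. After the close, set $\bar{\mathbf a}_i=\Pi_i\hat c_i^{(2)}$ and update
$$
w_{i+1}(g)=w_i(g)\Big(1+\frac{x_i(g)}{16R^2}\Big),\qquad x_i(g)=\langle\tilde{\mathbf c}_i-\bar{\mathbf a}_i,\ \tilde{\mathbf c}_i-g_i\rangle .
$$

The weights remain a probability vector, because $|x_i(g)|\le4R^2$ and $\sum_gw_i(g)x_i(g)=0$.

For rolling forecasts, we issue zero on the first $\lceil\ell^2\rceil$ days and then restart at $T=\lceil\ell^2\rceil,2\lceil\ell^2\rceil,4\lceil\ell^2\rceil,\dots$. For a single forecast on day $D$, we take $T=\lfloor(D-1)/2\rfloor$ and apply Steps 3 and 4 with the averaged weights $T^{-1}\sum_{i=T+1}^{2T}w_i$. If this $T$ is less than $\ell^2$, we issue zero.

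**Remark 2.1.** Step 1 uses local spectral statistics as in Reiß (2011). The pilot is the SIP identity $A_{22}=A_{21}A_{11}^\dagger A_{12}$, written in terms of estimated loadings. Step 4 is the Prod update of Cesa-Bianchi et al. (2007), applied to linearized excess losses as in Gaillard et al. (2014) and Wintenberger (2017). The gain comes from the projection. The morning and the afternoon each locate the factor to within about $n^{-1/2}$, so each unit of $\log|\mathcal G|$ costs only about $1/n$.

## 3 Asymptotic Properties

Fix $r\ge1$, $p\ge0$ and $q,\kappa\in\{0,1\}$. Fix also a constant $K$ that is sufficiently large in terms of $r$.

**Assumption 3.1.**

(i) $n$ divides $m$, $m^{1/4}\le n\le m^{1/2}$, and $\min(n_1,n_2)\ge n/K$.

(ii) $\max_j\|v_j\|\le K$, $V_1^\top V_1\succeq n_1I/K$ and $V_2^\top V_2\succeq n_2I/K$.

(iii) Every state lies in the convex set
$$
\Theta_V=\{(u,\eta):\ \|u\|\le K,\ \min_ju^\top v_j\ge1,\ K^{-1}\le\eta\le K\}.
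$$
If $q=0$, all $\eta_i$ equal one unknown constant.

(iv) $e_{i,j}$ has a centered law $F_j$ on $[-1/2,1/2]$. If $n<\sqrt m/K$, then $F_j$ has a density $\varphi_j\in C^\infty(\mathbb R)$ with $\int(\varphi_j^{(k)})^2/\varphi_j\le(Kk)^{2Kk}$ for all $k\ge1$.

(v) $\max_j|\mu_j|\le K$, and $\nu$ is supported on $[-1,1]$ with total mass at most $\kappa K$.

**Assumption 3.2.** One of the following holds.

(a) The states are i.i.d. with an unknown law, and $Eu_iu_i^\top\succeq2I/K$.

(b) The states are deterministic, and $T^{-1}\sum_{i\le T}u_iu_i^\top\succeq I/K$ whenever $\ell^2\le T\le D$.

**Remark 3.1.** Assumption 3.1(i) allows cell widths from the usual spot bandwidth down to the pre-averaging window. It covers the design $m=23{,}400$, $n=78$ of Choi and Kim (2025). In this range, $m^{-1/4}+n_1^{-1/2}\asymp n^{-1/2}$. Assumptions 3.1(ii)–(iii) and 3.2 express incoherence, positivity and pervasiveness. When $n\ge\sqrt m/K$, no smoothness is required, and an exactly low-rank matrix is allowed. Unlike Choi and Kim, we exclude leverage and dependent idiosyncratic terms, and we take the noise to be Gaussian. We make no high-level assumption on a spot volatility estimator.

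Let $\psi$ be as in (1.2), and let $\psi_-$ be the same expression with $\kappa/m$ replaced by $\kappa/(m\ell^2)$. Below, infima are over all forecasts and suprema are over all models satisfying the stated assumptions.

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2(a) hold, and set $p=0$. There is a constant $C$ such that, if $m\ge C$ and $\log D\le n/C$, then*
$$
C^{-1}\psi_-^2\le\inf\sup E\big\|\tilde{\mathbf c}_D-E[\mathbf c_D\mid\mathcal O_D]\big\|_{\max}^2\le\ell^C\psi^2 \tag{3.1}
$$
*and*
$$
C^{-1}\Big(\frac1n+\frac1D\Big)\le\inf\sup E\|\tilde{\mathbf c}_D-\mathbf a_D\|_{\max}^2\le\ell^C\Big(\frac1n+\frac1D\Big). \tag{3.2}
$$

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2(b) hold. There is a constant $C$ such that, if $m\ge C$, $D\ge p+1$ and $\log D\le n/C$, then*
$$
C^{-1}\psi_-^2\le\inf\sup\mathrm{Reg}_p\le\ell^C\psi^2 . \tag{3.3}
$$

The procedure of Section 2.2 attains the upper bounds in (3.1) and (3.3). Its pilot attains the upper bound in (3.2).

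**Corollary 3.1.** *Let $d=(p+1)(r+2q)$. In (3.1) and (3.3), the squared rate $1/D+\kappa/m$ is attainable up to a power of $\ell$, uniformly over the stated ranges of $D$, $m$ and $n$, if and only if $d\le2$.*

*Proof.* If $d\le2$, then $q=0$ and $N\le n$, so $\psi^2\le2/D+\kappa/m$. If $d\ge3$, then $N\ge n^{3/2}$ because $m\ge n^2$. At $D=\lfloor n^{3/2}\rfloor$ we have $\psi_-^2\ge1/n$, whereas $1/D+1/m\le Cn^{-3/2}$ and $\ell\le C\log n$. $\square$

Each term of $\psi^2$ has its own source. The term $1/D$ is the cost of learning the afternoon loadings. The term $\kappa/m$ arises because a few jumps of size near $m^{-1/4}$ can imitate a change in volatility of size near $m^{-1/2}$. A floor of the order of $\rho_m$ in (1.1) is therefore necessary, up to a logarithm, even when there is no drift.

In the last term, $N$ counts the states that one window of prices can distinguish. Each factor is resolved to $n^{-1/2}$, and the noise variance to $m^{-1/2}$. In each of these $N$ regions, the best forecast may make a separate correction of size $n^{-1/2}$, and only about $D/N$ days are available to learn it. The noise variance enters because it may be related to the factors in an arbitrary way.

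**Remark 3.2.** The lower bound for the last term loses no logarithm. It holds with known loadings, no drift and no jumps. When $n\ge\sqrt m/K$, it also holds with $e_{i,j}\equiv0$.

## 4 Examples

First take $n=\sqrt m$ and $\kappa=0$. Then $N=m^{d/4}$ and
$$
\psi\asymp D^{-1/2}+\min\{m^{-1/4},\ m^{(d-2)/8}D^{-1/2}\}.
$$
The table gives the minimax total excess loss $D\cdot\mathrm{Reg}_p$, up to logarithms, for $D\ge N$ within the range of Theorem 3.2.

| Rank | Previous days used | Noise variance | $d$ | Total excess loss |
|---|---|---|---|---|
| 1 | 0 | constant | 1 | $1$ |
| 2 | 0 | constant | 2 | $1$ |
| 1 | 1 | constant | 2 | $1$ |
| 3 | 0 | constant | 3 | $m^{1/4}$ |
| 1 | 0 | day-specific | 3 | $m^{1/4}$ |
| 2 | 1 | constant | 4 | $m^{1/2}$ |

For $d\ge3$, the rate $\psi$ is not monotone in $m$. It is largest near $m=D^{4/d}$, where it is of order $D^{-1/d}$. Below that frequency, adding prices widens the worst-case gap between the best rule and any rule that can be learned.

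The next example shows that the improvement requires a nonlinear correction, even at rank one.

**Proposition 4.1.** *Under Assumption 3.1, let $r=1$, $v_j\equiv1$, $\eta_i\equiv1$, $\mu=0$ and $\nu=0$. Let the $u_i$ be i.i.d. uniform on $\{2,3\}$, and let all $F_j$ equal one fixed law with variance $\tau^2>0$. Let $c^*\in\mathbb R^{n_1}$ be any spot estimates computed from the morning of day $D$ with $E[c_j^*\mid u_D,e_{D,\cdot}]=c_{D,j}$. For large $m$, every forecast $\beta_0+\beta^\top c^*$ whose coefficients depend only on earlier days satisfies*
$$
E\big(\beta_0+\beta^\top c^*-E[c_{D,n}\mid\mathcal O_D]\big)^2\ge\frac{\tau^2}{4n}.
$$

This covers SIP when its inputs are unbiased and its singular vectors are computed from earlier days. Theorem 3.1 gives $\ell^C/D$ in the same model.

## 5 Conclusion

Under Assumptions 3.1 and 3.2(a), the SIP rate is optimal up to logarithms for the latent low-rank component. For the forecast given observed prices, its two intraday terms can be removed throughout our range exactly when the effective dimension is at most two. The same threshold governs rolling forecasts of deterministic factor sequences. In higher dimensions, the improvement begins only after about $N$ days. Unknown jumps impose a floor of $m^{-1/2}$, up to a logarithm, in every dimension.

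The upper bounds are information-theoretic, since the dictionary is exponentially large. We have not determined the exact logarithmic factors, or whether a polynomial-time method attains these rates.

## A Appendix

Throughout, Assumption 3.1 holds and $m$ is large. We call a probability *negligible* if it is at most $Ce^{-\ell^2/C}$. The spot estimates $\hat c_{i,j}$ and all points of the balls $\mathcal B_i$ have entries bounded by $\ell^C$. Hence a negligible event contributes at most $(mD)^{-1}$ to any expected squared error below.

### A.1 Related Lemmas

Let $L$ be the tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. Given the states, the $e_{i,j}$ and the jumps, a window is Gaussian. Its covariance $\Gamma$ has $p+1$ diagonal blocks of size at most $m$, each of the form
$$
m^{-1}\mathrm{Diag}(\gamma_s)+\eta L,\qquad\gamma_s\ge1/2,\quad\eta\ge1/K .
$$
Write $\phi_\Gamma$ for the $N(0,\Gamma)$ density.

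**Lemma A.1.** *Let $\dot\Gamma$ have blocks $m^{-1}\mathrm{Diag}(\dot\gamma_s)+\dot\eta L$, and put $\beta^2=m^{-1/2}\sum_s\dot\gamma_s^2+m\max\dot\eta^2$. For all $k\ge1$ and all $s$,*
$$
\big\|\partial_t^k\phi_{\Gamma+t\dot\Gamma}\big|_{t=0}\big\|_1\le k!\,(C\beta)^k,\qquad\|\partial_{x_s}^k\phi_\Gamma\|_1\le\sqrt{k!}\,(Cm^{1/4})^k .
$$

*Proof.* In a block of size $m'$, the unit eigenvectors of $L$ have squared entries at most $2/(m'+1)$. The $\omega$th eigenvalue is $4\sin^2(\pi\omega/(2m'+2))\ge4\omega^2/(m'+1)^2$. Therefore
$$
(\Gamma^{-1})_{ss}\le2\int_0^\infty\frac{dx}{(2m)^{-1}+4x^2/K}\le C\sqrt m .
$$
The ratio $\partial_{x_s}^k\phi_\Gamma/\phi_\Gamma$ is $(\Gamma^{-1})_{ss}^{k/2}$ times the $k$th Hermite polynomial of a standard normal variable. That polynomial has $L^2$ norm $\sqrt{k!}$, which proves the second bound.

For $\Lambda=m^{-1}\mathrm{Diag}(\dot\gamma_s)$, we have
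$$
\|\Gamma^{-1/2}\Lambda\Gamma^{-1/2}\|_F^2\le\|\Gamma^{-1}\|\operatorname{tr}(\Lambda\Gamma^{-1}\Lambda)\le Cm^{-1/2}\sum_s\dot\gamma_s^2 .
$$
In each block, $0\preceq\Gamma^{-1/2}L\Gamma^{-1/2}\preceq KI$. Thus the eigenvalues $b_\omega$ of $\Gamma^{-1/2}\dot\Gamma\Gamma^{-1/2}$ satisfy $\bar b^2:=\sum b_\omega^2\le C\beta^2$. For complex $z$ with $|z|\le1/(2\bar b)$, Gaussian integration gives
$$
\|\phi_{\Gamma+z\dot\Gamma}\|_1=\prod_\omega\Big(\frac{|1+zb_\omega|}{\operatorname{Re}(1+zb_\omega)}\Big)^{1/2}\le\prod_\omega(1+4|z|^2b_\omega^2)^{1/4}\le e^{1/4}.
$$
Cauchy's formula in $z$ and Fubini's theorem give the first bound. $\square$

Let $\Phi_\vartheta$ be the density of a window given its states $\vartheta\in\Theta_V^{p+1}$.

**Lemma A.2.** *Let $\vartheta_t$ move along a segment in $\Theta_V^{p+1}$ with daily velocities $(\dot u,\dot\eta)$. For all $k\ge1$,*
$$
\|\partial_t^k\Phi_{\vartheta_t}\|_1\le k!\,\Big\{C(Kk)^K\big(\sqrt n\max\|\dot u\|+\sqrt m\max|\dot\eta|\big)\Big\}^k .
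$$

*Proof.* If $n\ge\sqrt m/K$, condition on the $e_{i,j}$ and the jumps, and apply Lemma A.1 with $\dot\gamma_s=\dot u^\top v_j$ on cell $j$.

Otherwise, write $\Phi_\vartheta=\int\Phi(\cdot\mid c,\eta)\Psi(c)\,dc$, where $\Psi(c)=\prod\varphi_j(c_{i,j}-u_i^\top v_j)$ has $n'\le(p+1)n$ factors. Then
$$
\frac{\partial_t^k\Psi}{k!\,\Psi}=\sum_{|\alpha|=k}\prod_{i,j}\frac{(-\dot u_i^\top v_j)^{\alpha_{ij}}}{\alpha_{ij}!}\,\frac{\varphi_j^{(\alpha_{ij})}}{\varphi_j},
$$
and $\partial_t^k\Psi=0$ almost everywhere on $\{\Psi=0\}$. Group the multi-indices $\alpha$ by their supports. Different groups are orthogonal in $L^2(\Psi)$, since each derivative of $\varphi_j$ integrates to zero. There are at most $(n')^k$ groups, each with at most $2^k$ terms. Each term has $L^2(\Psi)$ norm at most $\{K\max\|\dot u\|(Kk)^K\}^k$. Hence
$$
\|\partial_t^k\Psi\|_1\le k!\,\{C(Kk)^K\sqrt n\max\|\dot u\|\}^k .
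$$
Lemma A.1 bounds the derivatives of $\Phi(\cdot\mid c,\eta)$ in $\eta$. Leibniz's rule and the inequality $\sum_{k'\le k}x^{k'}y^{k-k'}\le(x+y)^k$ finish the proof. $\square$

For a law $G$ on $\Theta_V^{p+1}$, let $u$ be the factor of the last day, and let $f_G(W)=V_2E_G[u\mid W]$ be the Bayes rule. When $q=0$, we consider only laws with one constant value of $\eta$. The next lemma extends the moment-matching argument of Ghosal and van der Vaart (2001) to the present likelihood.

**Lemma A.3.** *There is a finite set $\mathcal G$ with $\log|\mathcal G|\le\ell^C(N+n)$ and the following property. For every $(V,F,\mu,\nu)$ allowed by Assumption 3.1 and every $G$, some $g\in\mathcal G$ satisfies $E_G|g(W)-f_G(W)|^2\le1/D$.*

*Proof.* Put $Q=(Q_0,Q_1)=\int(1,u)\Phi_\vartheta\,dG$, so that $\bar u=E_G[u\mid W]=Q_1/Q_0$. For any second parameter, marked with primes,
$$
\int\|\bar u-\bar u'\|Q_0\le\|Q_1-Q_1'\|_1+K\|Q_0-Q_0'\|_1 . \tag{A.1}
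$$
Bayes rules are bounded, so it suffices to approximate $Q$ in $L^1$ and $V$ entrywise. Set $k=\lceil\ell^2\rceil$.

We use the following fact repeatedly. Suppose that a smooth family of densities is indexed by a convex set of fixed dimension $d_0$. Suppose also that its $k$th derivative along every segment, parametrized by $[0,1]$, has $L^1$ norm at most $k!\,2^{-k}$. By Taylor's theorem, the family is within $2^{-k}$ in $L^1$ of a polynomial in the index of degree less than $k$. By Carathéodory's theorem, a finite measure on the set has the same moments up to degree $k$ as some measure with at most $(k+1)^{d_0}$ atoms in the set. This replacement changes the mixture by at most $C2^{-k}$ times the mass. The same holds after multiplying the integrand by a bounded coordinate.

*The law $G$.* Partition the state space into boxes whose sides are $n^{-1/2}/\{C(Kk)^K\}$ in the factor coordinates. If $q=1$, take sides $m^{-1/2}/\{C(Kk)^K\}$ in the noise coordinates. By Lemma A.2, we may replace $G$ by a law with at most $\ell^CN$ atoms, changing $Q$ by at most $C2^{-k}$.

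*The laws $F_j$.* Suppose first that $n\ge\sqrt m/K$. Moving one $e_{i,j}$ with velocity $\dot e$ gives $\beta^2=\dot e^2\sqrt m/n\le K\dot e^2$ in Lemma A.1. Divide $[-1/2,1/2]$ into a bounded number of short intervals, and replace each $F_j$ by a centered law with at most $Ck$ atoms. Exchanging the variables one at a time shows that $Q$ changes by at most $Cn2^{-k}$.

If $n<\sqrt m/K$, we keep $F_j$ and record its Fourier coefficients on $[-1/2,1/2]$ up to order $k_1=\lceil(Kk)^K\rceil$. By the Cauchy–Schwarz inequality, $\|\varphi_j^{(k)}\|_1\le k_1^k$. The coefficient of order $\omega$ is therefore at most $\{k_1/(2\pi|\omega|)\}^k$. Two such densities whose recorded coefficients agree to within $C2^{-k}$ differ uniformly by at most $Ck_12^{-k}$.

*The measure $\nu$.* Condition on the jump times. Each jump size translates one coordinate of a Gaussian vector. Apply the second bound of Lemma A.1 on intervals of length $m^{-1/4}/C$. This replaces $\nu$ by a measure of the same mass with at most $Ckm^{1/4}\le Ckn$ atoms. The expected number of jumps is bounded, so $Q$ changes by at most $C2^{-k}$.

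*Rounding.* A reduced parameter now has at most $\ell^C(N+n)$ bounded real coordinates. They are $V$, $\mu$, the atoms and their weights, and any recorded Fourier coefficients. We pad with atoms of weight zero so that the number of coordinates is fixed.

Suppose that two reduced parameters agree to within $2^{-k}$ in every coordinate. Couple their atom labels, the Poisson processes attached to the atoms of $\nu$, and, in the smooth case, the $e_{i,j}$. The coupling fails with probability at most $(mk)^C2^{-k}$. When it succeeds, apply Lemma A.1 with first derivatives to the two conditional Gaussian laws. This gives $\|Q-Q'\|_1\le(mk)^C2^{-k}$.

Choose one reduced parameter from each occupied cube of side $2^{-k}$, and let $\mathcal G$ consist of their Bayes rules. Then $\log|\mathcal G|\le\ell^C(N+n)$. By (A.1), the approximation error is at most $(mk)^C2^{-k}\le1/D$. $\square$

In the next two lemmas the states are deterministic, $\ell^2\le T<D$, and $S=T^{-1}\sum_{i\le T}u_iu_i^\top\succeq I/K$. Put
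$$
\rho=\kappa\ell^2m^{-1/2}+(mD)^{-1},\qquad\delta=\ell^5T^{-1/2}+\rho .
$$

**Lemma A.4.** *The $\hat c_{i,j}$ are independent, $\hat c_i^{(2)}$ is independent of $\mathcal O_i$, and $|E\hat c_{i,j}-u_i^\top v_j|\le C\rho$. For each $i>T$, outside a negligible event,*
$$
\|(I-\hat P)V_2\|_{\max}\le C\delta \tag{A.2}
$$
*and*
$$
\|\hat{\mathbf a}_i-\mathbf a_i\|_{\max}+\|\hat P\hat c_i^{(2)}-\mathbf a_i\|_{\max}+\|\hat P\mathbf a_i-\mathbf a_i\|_{\max}\le R . \tag{A.3}
$$

*Proof.* The statistic for cell $j$ uses only the noise terms with indices $s_j+1,\dots,s_j+b\le s_{j+1}$ and the price increments between those times. This gives the independence statements.

The sine weights sum to zero and form eigenvectors of $L$. Hence, without jumps, $\zeta_{i,j,\omega}$ is $N(0,c_{i,j}+\eta_i\lambda_\omega)$ given $c_{i,j}$. Since $\lambda_\omega\to4\pi^2\omega^2$, the statistic $\check c_{i,j}$ is then unbiased and uniformly sub-exponential. Clipping changes its mean by at most $Ce^{-\ell^2/C}$. A jump affects the statistic with probability at most $\kappa Km^{-1/2}$, and changes its clipped value by at most $2\ell^2$. This proves the bias bound.

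Let $\Delta=\hat V\hat S\hat V^\top-VSV^\top$. All its entries are bounded by $C$. We claim that its off-diagonal entries are at most $C\delta$ outside a negligible event. This is trivial if $\rho>1$. Otherwise, the bias bound and Hoeffding's inequality show that the criterion in Step 2 is at most $C\delta$ at $(V,S)$, and hence at the minimizer.

Let $\Delta_{\bullet1}$ consist of the first $n_1$ columns of $\Delta$, and put $H=\hat S\hat V_1^\top(V_1^\dagger)^\top S^{-1}$. Then
$$
\hat VH-V=\Delta_{\bullet1}(V_1^\dagger)^\top S^{-1}.
$$
The entries of $V_1^\dagger$, $\hat V_1^\dagger$ and $\hat P$ are at most $C/n$. The afternoon rows of $\Delta_{\bullet1}$ contain no diagonal entry of $\Delta$, and each morning row contains one. Therefore
$$
\|\hat V_2H-V_2\|_{\max}\le C\delta,\qquad\|\hat V_1H-V_1\|_{\max}\le C(\delta+1/n).
$$
The first inequality gives (A.2). Next,
$$
\hat{\mathbf a}_i-\mathbf a_i=\hat V_2\hat V_1^\dagger(\hat c_i^{(1)}-V_1u_i)+\hat V_2\hat V_1^\dagger(V_1-\hat V_1H)u_i+(\hat V_2H-V_2)u_i .
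$$
Given the first $T$ days, Hoeffding's inequality bounds the entries of the first term by $C(\rho+\ell^3n^{-1/2})$ outside a negligible event. The same bound holds for $\hat P(\hat c_i^{(2)}-\mathbf a_i)$. The left side of (A.3) is thus at most $C\ell^5(T^{-1/2}+n^{-1/2})\le R$. $\square$

**Lemma A.5.** *Let $\mathcal I=\{T+1,\dots,\min(2T,D)\}$. For every measurable $f$,*
$$
\sum_{i\in\mathcal I}E|\tilde{\mathbf c}_i-\mathbf a_i|^2\le\sum_{i\in\mathcal I}E|f(W_i)-\mathbf a_i|^2+\ell^C\Big\{1+\frac{\kappa T}m+\frac{\min(T,N)}n\Big\}.
$$

*Proof.* Fix $g\in\mathcal G$. Its final weight is at most one. Use $\log(1+y)\ge y-y^2$ for $|y|\le1/4$, together with $|x_i(g)|\le2R|\tilde{\mathbf c}_i-g_i|$. This gives
$$
\sum_ix_i(g)\le16R^2\log|\mathcal G|+\frac14\sum_i|\tilde{\mathbf c}_i-g_i|^2 . \tag{A.4}
$$
We also have the identity
$$
|\tilde{\mathbf c}_i-\mathbf a_i|^2-|g_i-\mathbf a_i|^2=2x_i(g)+2\langle\bar{\mathbf a}_i-\mathbf a_i,\tilde{\mathbf c}_i-g_i\rangle-|\tilde{\mathbf c}_i-g_i|^2 . \tag{A.5}
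$$
On the event (A.3), both $\hat P\hat c_i^{(2)}$ and $\hat P\mathbf a_i$ lie in $\mathcal B_i$. Thus $\bar{\mathbf a}_i=\hat P\hat c_i^{(2)}$ and $\Pi_i\mathbf a_i=\hat P\mathbf a_i$ there. By Lemma A.4, the vector $\beta_i=E[\bar{\mathbf a}_i\mid\mathcal O_i]-\mathbf a_i$ satisfies $E|\beta_i|^2\le C\delta^2$.

Since $\tilde{\mathbf c}_i-g_i$ is $\mathcal O_i$-measurable, the middle term of (A.5) has expectation at most $2E|\beta_i|^2+\frac12E|\tilde{\mathbf c}_i-g_i|^2$. When we sum (A.5) and insert (A.4), the terms $|\tilde{\mathbf c}_i-g_i|^2$ cancel.

Projections are nonexpansive, so on the event of Lemma A.4,
$$
|g_i-\mathbf a_i|^2=|g_i-\Pi_i\mathbf a_i|^2+|(I-\hat P)\mathbf a_i|^2\le|g(W_i)-\mathbf a_i|^2+C\delta^2 .
$$
Consequently,
$$
\sum_iE|\tilde{\mathbf c}_i-\mathbf a_i|^2\le\sum_iE|g(W_i)-\mathbf a_i|^2+32R^2\log|\mathcal G|+CT\delta^2 .
$$

Let $G$ be the empirical law of $(\theta_{i-p},\dots,\theta_i)$ over $i\in\mathcal I$. For any $f$,
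$$
\frac1{|\mathcal I|}\sum_iE|f(W_i)-\mathbf a_i|^2=E_G|f(W)-f_G(W)|^2+E_G|f_G(W)-V_2u|^2 .
$$
By Lemma A.3, some $g$ has total risk within $1$ of the best $f$. Separately, (A.3) gives $E|\tilde{\mathbf c}_i-\mathbf a_i|^2\le CR^2$. The excess risk is therefore at most
$$
CR^2\min\{T,\ell^C(N+n)\}+CT\delta^2+1 .
$$
Substituting $R$ and $\delta$ proves the lemma. $\square$

The last lemma contains the lower-bound constructions. Write $\mathbf a_i^*=E[\mathbf a_i\mid\mathcal O_i]$.

**Lemma A.6.** *Suppose that $D\ge p+1$ and $\log D\le n$. There is a finite family of models with random states, satisfying Assumption 3.1, with the following properties.*

*(a) Consecutive blocks of $p+1$ states are i.i.d., and $Eu_iu_i^\top\succeq2I/K$ for all $i$.*

*(b) In each model, some $f$ satisfies $E|f(W_i)-\mathbf a_i^*|^2\le Ce^{-n/C}$ for all $i>p$.*

*(c) If $p+1$ divides $i\le D$, then for every forecast the family average of $E|\tilde{\mathbf c}_i-\mathbf a_i^*|^2$ is at least $\psi_-^2/C$.*

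*Proof.* We give one family for each term of $\psi_-^2$, and use the family of the largest term. Forecasts may be truncated to $[0,K^2]$.

Take $\mu=0$, and let $v_j$ run periodically through $\iota_1,\iota_1+\iota_2,\dots,\iota_1+\iota_r$. Let every $F_j$ have the density $\varphi(x)\propto\exp\{-1/(1-4x^2)\}$ on $(-1/2,1/2)$. To verify Assumption 3.1(iv), put $y=1/2-|x|$. Cauchy's formula on a disc of radius $y^2/C$ gives $|\varphi^{(k)}|\le k!\,(C/y^2)^k\varphi$. Since $\int y^{-4k}\varphi\le(Ck)^{4k}$, we obtain $\int(\varphi^{(k)})^2/\varphi\le(Ck)^{6k}$ with an absolute constant.

**Family 1: the term $n^{-1}\min(1,N/D)$.** Take $\nu=0$. We choose a small constant $h_0\le1$ and then a large constant $A_0$; until they are fixed, $C$ does not depend on them. Put $h=h_0n^{-1/2}$.

Let $\mathcal Z$ be the following product grid of blocks of states. The factor coordinates have spacing $A_0n^{-1/2}$. They range over $[5,6]$ on the first $p$ days and over $[2,3]$ on the last day. If $q=1$, each noise variance ranges over $[1,2]$ with spacing $A_0m^{-1/2}$. Otherwise it equals $1$. For fixed $A_0$, we have $|\mathcal Z|\asymp N$. Let $y_z$ be the first factor coordinate of the last day at $z\in\mathcal Z$.

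For $\sigma\in\{\pm1\}^{\mathcal Z}$, generate a block as follows. Draw $z$ uniformly, and draw $\varepsilon\in\{\pm1\}$ with probabilities $(1+\alpha\varepsilon\sigma_z)/2$. Then replace $y_z$ by $y=y_z+\varepsilon h$. Here
$$
\alpha^2=\tfrac18\min\{1,|\mathcal Z|/D\}.
$$
Each factor has covariance at least $I/20$ for large $m$, so (a) holds.

From one morning, estimate the factor by $V_1^\dagger(\check c_{i,j})_{j\le n_1}$ and the noise variance by half the mean squared return. The mean squared errors are at most $C/n$ and $C/m$. By Bernstein's inequality, the factor error exceeds $1/2$ with probability at most $Ce^{-n/C}$. With this error probability, the morning reveals whether a day is the last of its block.

On a last day, $\mathbf a_i^*$ is one fixed function of $W_i$. On every other day, the state is independent of the past, so $\mathbf a_i^*$ is one fixed function of the morning. Selecting between these two functions proves (b).

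To prove (c), let $W$ be the window of a last day. Let $P_0$ be the law of $(z,\varepsilon,W)$ when $\alpha=0$, and let $\pi_{z,\pm}(W)$ be its posterior probabilities. Define the disjoint sets
$$
\mathcal A_z=\big\{W:\ \min(\pi_{z,+},\pi_{z,-})\ge0.49,\ \ E_0[\,|y-y_z|\mid W]\le2h\big\},\qquad z\in\mathcal Z .
$$
We first show that $\sum_zP_0(\mathcal A_z)\ge1/2$.

Round the above estimates coordinatewise to obtain $\hat z\in\mathcal Z$. Chebyshev's inequality gives $P_0(\hat z\ne z)\le C/A_0^2$. Rounding at most doubles the distance to $y_z$, so the Cauchy–Schwarz inequality gives $E_0|y_{\hat z}-y_z|\le C/(A_0\sqrt n)$. Lemma A.2 with $k=1$ gives
$$
E_0\sum_z|\pi_{z,+}-\pi_{z,-}|=\frac1{2|\mathcal Z|}\sum_z\|\Phi_{z,+}-\Phi_{z,-}\|_1\le Ch_0 .
$$
Choose $h_0$ small and then $A_0$ large. By Markov's inequality, with probability at least $1/2$,
$$
\pi_{\hat z,+}+\pi_{\hat z,-}\ge0.99,\qquad|\pi_{\hat z,+}-\pi_{\hat z,-}|\le0.01,\qquad E_0[\,|y_{\hat z}-y_z|\mid W]\le h .
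$$
These inequalities imply $W\in\mathcal A_{\hat z}$, as required.

Let $y_\sigma=E_\sigma[y\mid W]$, and let $\Lambda_\sigma\in[1/2,3/2]$ be the likelihood ratio of $W$ with respect to $P_0$. Posterior probabilities under $\sigma$ are at most three times those under $P_0$. Hence $|y_\sigma-y_z|\le6h$ on $\mathcal A_z$. Let $\sigma'$ be obtained from $\sigma$ by changing $\sigma_z$ from $-1$ to $1$. On $\mathcal A_z$, Bayes' formula gives
$$
\Lambda_{\sigma'}(y_{\sigma'}-y_\sigma)=2\alpha\big\{h(\pi_{z,+}+\pi_{z,-})+(y_z-y_\sigma)(\pi_{z,+}-\pi_{z,-})\big\}\ge2\alpha h(0.98-0.12).
$$
Thus $y_{\sigma'}-y_\sigma\ge\alpha h$ on $\mathcal A_z$, whatever the other signs are.

The earlier blocks are independent of $W$. Even if their states are revealed, their Kullback–Leibler divergence between $\sigma$ and $\sigma'$ is at most
$$
\frac D{|\mathcal Z|}\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{4D\alpha^2}{|\mathcal Z|}\le\frac12 .
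$$
Their total variation distance is therefore at most $1/2$.

We now apply Assouad's pairing argument to $\hat y=\iota_1^\top V_2^\dagger\tilde{\mathbf c}_i$. For fixed $W\in\mathcal A_z$, integration over the earlier blocks gives
$$
E_\sigma[(\hat y-y_\sigma)^2\mid W]+E_{\sigma'}[(\hat y-y_{\sigma'})^2\mid W]\ge\alpha^2h^2/4 .
$$
Use $\Lambda_\sigma\ge1/2$, sum over the disjoint sets $\mathcal A_z$, and average over $\sigma$. The average of $E_\sigma(\hat y-y_\sigma)^2$ is then at least $\alpha^2h^2/32$. Since $(\hat y-y_\sigma)^2\le K|\tilde{\mathbf c}_i-\mathbf a_i^*|^2$, this proves (c) for this term. The argument applies to any laws $F_j$ allowed by Assumption 3.1(iv), which justifies Remark 3.2.

In the other two families, $\eta_i=1$ and the factors are i.i.d., so (a) and (b) are immediate. We start from factors that are uniform on $[2,3]^r$.

**Family 2: the term $1/D$.** Take $\nu=0$. For $\sigma\in\{\pm1\}^{n_2}$, multiply the afternoon loading $v_j$ by $1+\alpha\sigma_j$, where now $\alpha=\alpha_0D^{-1/2}$. The vector $E[u_i\mid\mathcal O_i]$ is a function of the morning that does not depend on $\sigma$. Changing $\sigma_j$ therefore changes the $j$th coordinate of $\mathbf a_i^*$ by at least $2\alpha$, for all data.

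Given the factors, this change translates at most $D$ independent variables $c_{i',j}$, each by at most $C\alpha$. The density $\varphi$ has finite Fisher information, so the squared Hellinger distance between the two laws of the data is at most $CD\alpha^2$. For a small constant $\alpha_0$, their total variation distance is at most $1/2$. The two risks in coordinate $j$ then sum to at least $\alpha^2$. Averaging over $\sigma$ and $j$ gives the bound $\alpha^2/2$.

**Family 3: the term $1/(m\ell^2)$ when $\kappa=1$.** The idea of hiding volatility in small jumps is taken from Jacod and Reiß (2014). Here the jump intensity must stay bounded.

Put $k=\lceil2\ell\rceil$ and $h=h_1m^{-1/4}k^{-1/2}$, with a small constant $h_1$. Differentiating the Lagrange interpolation formula twice shows that, for every polynomial $P$ of degree at most $2k$,
$$
P''(0)=\sum_{1\le|\omega|\le k}w_\omega\{P(\omega)-P(0)\},\qquad w_\omega=\frac{2(-1)^{\omega+1}(k!)^2}{\omega^2(k-\omega)!\,(k+\omega)!}. \tag{A.6}
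$$
We have $|w_\omega|\le2/\omega^2$, so $\sum|w_\omega|<7$. Let $\nu_+$ and $\nu_-$ be the positive and negative parts of the signed measure with mass $w_\omega$ at $\omega h$. Both satisfy Assumption 3.1(v), because $\log D\le n\le\sqrt m$ implies $kh\le1$.

For $t\in[0,1]$, use the factors $u_i+2th^2\iota_1$ and the Lévy measure $(1-t)\nu_++t\nu_-$. This raises every $c_{i,j}$ by $2th^2$. Let $\Phi_t$ be the density of one day's returns, given the unshifted factor and the $e_{i,j}$. Differentiating its characteristic function gives
$$
\partial_t\Phi_t=\frac1m\sum_{s=1}^m\Big[h^2\partial_{x_s}^2\Phi_t-\sum_\omega w_\omega\{\Phi_t(\cdot-\omega h\iota_s)-\Phi_t\}\Big].
$$
By (A.6), all Taylor terms of order less than $2k$ cancel. The density $\Phi_t$ is a mixture of translates of a Gaussian density covered by Lemma A.1. Hence, for small $h_1$,
$$
\|\partial_t\Phi_t\|_1\le7\,\frac{(Ckh\,m^{1/4})^{2k}}{\sqrt{(2k)!}}\le7e^{-2k}\le7(mD)^{-4}.
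$$

The family consists of the models $t=0$ and $t=1$. Their joint laws of the unshifted factors and all the data are within $\gamma=7D(mD)^{-4}$ in total variation. By the argument for (A.1), the two posterior means of the unshifted factor differ by at most $C\gamma$ in mean. The two versions of $\mathbf a_i^*$ therefore differ by $2h^2$ in every coordinate, up to a mean error $C\gamma$. For any bounded forecast, the two risks sum to at least $2h^4-C\gamma\ge1/(Cm\ell^2)$. $\square$

### A.2 Proof of Theorem 3.1

The lower bound in (3.1) follows from Lemma A.6 with $p=0$, since $\|x\|_{\max}\ge|x|$. Moreover,
$$
E|\tilde{\mathbf c}_D-\mathbf a_D|^2=E|\tilde{\mathbf c}_D-\mathbf a_D^*|^2+E|\mathbf a_D^*-\mathbf a_D|^2 .
$$
By Lemma A.6, the first term gives the lower bound $1/(CD)$ in (3.2). Under $P_0$ in Family 1, $\operatorname{Var}(y\mid W)\ge0.98h^2$ on each $\mathcal A_z$. The second term therefore gives the lower bound $1/(Cn)$.

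For the upper bounds, let $T=\lfloor(D-1)/2\rfloor$. If $T<\ell^2$, the zero forecast has squared error at most $K^4\le\ell^C/D$. Otherwise, Hoeffding's inequality gives $S\succeq I/K$ outside a negligible event. Then (A.3) proves the upper bound in (3.2).

Let $G$ be the law of one state, so that $\mathbf a_i^*=f_G(W_i)$. Apply Lemma A.5 conditionally on the states with $f=f_G$, and integrate. We obtain
$$
\frac1T\sum_{i=T+1}^{2T}E|\tilde{\mathbf c}_i-f_G(W_i)|^2\le\ell^C\psi^2 .
$$
Write $\tilde{\mathbf c}_i=\tilde f_i(W_i)$, where the function $\tilde f_i$ depends only on the days before $i$. The windows $W_i$ and $W_D$ have the same law, and each is independent of $\tilde f_i$. The final forecast is $\tilde{\mathbf c}_D=T^{-1}\sum_i\tilde f_i(W_D)$. Jensen's inequality thus gives $E|\tilde{\mathbf c}_D-\mathbf a_D^*|^2\le\ell^C\psi^2$.

Finally, $\|x\|_{\max}\le K^{3/2}|x|$ on the span of $\hat V_2$, and this span contains $\tilde{\mathbf c}_D$. By (A.2), outside a negligible event,
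$$
\|\tilde{\mathbf c}_D-\mathbf a_D^*\|_{\max}\le K^{3/2}|\hat P(\tilde{\mathbf c}_D-\mathbf a_D^*)|+\|(I-\hat P)\mathbf a_D^*\|_{\max}\le C|\tilde{\mathbf c}_D-\mathbf a_D^*|+C\delta .
$$
Since $\delta^2\le\ell^C\psi^2$, this proves (3.1). $\square$

### A.3 Proof of Theorem 3.2

The first $\lceil\ell^2\rceil$ days contribute at most $C\ell^2$ to $D\cdot\mathrm{Reg}_p$. There are at most $C\ell$ restarts. By Lemma A.5, each contributes at most $\ell^CD\psi^2$. This proves the upper bound.

For the lower bound, truncate the forecasts to $[0,K^2]$, which cannot increase the regret. Then $|\mathrm{Reg}_p|\le C$ for every state sequence. Draw a model uniformly from the family in Lemma A.6, and draw the states from that model. For each realized sequence, the benchmark is at least as good as the rule $f$ in part (b). The mean regret is therefore at least the family average of
$$
\frac1D\sum_{i=p+1}^D\Big\{E|\tilde{\mathbf c}_i-\mathbf a_i^*|^2-E|f(W_i)-\mathbf a_i^*|^2\Big\}.
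$$
At least $D/(2p+2)$ of these indices are multiples of $p+1$. By parts (b) and (c), the average is at least $\psi_-^2/C-Ce^{-n/C}$.

By part (a) and Hoeffding's inequality over blocks, Assumption 3.2(b) fails with probability at most $\sum_{T\ge\ell^2}Ce^{-T/C}$, which is negligible. We have $\psi_-^2\ge1/D$. Both error terms are thus absorbed when $m$ is large and $\log D/n$ is sufficiently small. Hence some deterministic sequence satisfying Assumption 3.2(b) has regret at least $\psi_-^2/C$. $\square$

### A.4 Proof of Proposition 4.1

Condition on the earlier days, and put $\bar\beta=\sum_j\beta_j$. Jensen's inequality given $(u_D,e_{D,\cdot})$ yields
$$
E(\beta_0+\beta^\top c^*-u_D)^2\ge\frac{(\bar\beta-1)^2}4+\tau^2\|\beta\|^2\ge\frac{(\bar\beta-1)^2}4+\frac{\tau^2\bar\beta^2}n\ge\frac{\tau^2}{n+4\tau^2}.
$$
By Bernstein's inequality, the morning average of the $\check c_{D,j}$ identifies $u_D$ with error probability at most $Ce^{-n/C}$. Therefore $E(E[c_{D,n}\mid\mathcal O_D]-u_D)^2\le Ce^{-n/C}$. The triangle inequality in $L^2$ completes the proof. $\square$
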